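\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathop{\mathrm{Var}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}
  {\trivlist\item[\hskip\labelsep\textbf{Proof}]}
  {\hfill\rule{.3em}{1.5ex}\endtrivlist}
\newenvironment{remark*}
  {\trivlist\item[\hskip\labelsep\textbf{Remark}]}
  {\endtrivlist}

\title{The amortized cost of competing\\ with Markov prediction strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For every bounded loss function that is convex in the prediction,
  we find the minimax regret against the Markov prediction strategies on $K$ signals
  to within a factor of $1-2/\sqrt K$.
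  The formula involves only the game with one signal,
  but it is not the obvious one obtained by dividing the rounds equally among the signals.
  As the approximation to the signal becomes finer,
  a single strategy attains this regret asymptotically
  for all horizons and all approximations at once.
  We evaluate the formula for linear losses in Banach spaces and for all binary games.
  This gives sharp asymptotics for the time a Markov-universal strategy needs.
\end{abstract}

\section{Introduction}

In on-line prediction with side information
(see \cite{CL06} for background),
the simplest competitors are the Markov strategies,
whose prediction is a function of the current signal.
Vovk \cite{V06} showed that one can compete with all of them
if they see only an $m$-bit approximation to the signal,
and that this can be done for all $m$ at once.
He left open how many rounds it takes.
Behind that problem lies a question that does not seem to have been asked:
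exactly how is the game with many signals related to the game with one?

The usual upper bounds come from running a separate strategy for each signal,
and the usual lower bounds from giving all signals equal time
(see, e.g., \cite{FMG92}, \cite{CL99}, \cite{RBK22}, and \cite{BC12}, Section 4.1).
In general they differ by a constant factor,
since the adversary can decide how often to show a signal
after seeing how the game on that signal is going.
We close this gap for every bounded convex loss function.
Each signal costs as much as a one-signal game
in which the adversary may play as long as she likes but pays a fixed price per round.
We then show that ignorance of the horizon and of $m$ costs nothing to first order.

Replacing a shared budget by a price is Whittle's relaxation for restless bandits \cite{W88},
and planting one instance of a problem among many
is the standard route to direct-sum theorems in communication complexity \cite{BR14}.
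Our main additional device is a cyclic schedule of restarts,
which makes the regret bound of the planted strategy exactly affine in time.

Section \ref{sec:results} states
Theorems \ref{thm:sum}--\ref{thm:binary} and compares them with earlier work.
They are proved in Sections \ref{sec:sum}--\ref{sec:binary}.

\section{Main results}\label{sec:results}

Let $\mathbf X$ and $\mathbf Y$ be non-empty sets
and $\Gamma$ a non-empty convex subset of a real linear space.
Throughout, the \emph{loss function} $\lambda:\Gamma\times\mathbf Y\to[-L,L]$
is convex in its first argument.
Any other bounded loss function is covered by allowing randomization, as in \cite{V06}:
predictions become probability measures and losses become expected losses.

\bigskip
\noindent\textsc{Prediction with signals}\nopagebreak
\begin{tabbing}
  \qquad\=\kill
  On each round $n=1,2,\ldots$:\\
  \> Reality shows a signal $x_n\in\mathbf X$;\\
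  \> Predictor chooses a prediction $\gamma_n\in\Gamma$;\\
  \> Reality reveals an observation $y_n\in\mathbf Y$.
\end{tabbing}

\noindent
A \emph{strategy} gives $\gamma_n$ as a function of Reality's moves so far.
A Markov strategy, or \emph{prediction rule}, is a function $D:\mathbf X\to\Gamma$.
Predictor's \emph{regret} is
\[
  \Reg_N:=\sum_{n=1}^N\lambda(\gamma_n,y_n)-\inf_D\sum_{n=1}^N\lambda(D(x_n),y_n).
\]
When $\mathbf X$ has $K$ elements,
the \emph{minimax regret} $R(K,N)$ is the infimum over strategies
of the supremum of $\Reg_N$ over Reality's moves.

\subsection*{Many signals and one signal}

Call a pair of non-negative numbers $(a,c)$ \emph{admissible}
if some strategy in the game with one signal guarantees
$\Reg_n\le a+cn$ for all $n$ simultaneously.
The \emph{amortized regret} is
\[
  r(t):=\inf\{a+ct \mid (a,c)\text{ is admissible}\},\qquad t>0.
\]
The function $r$ is concave and non-decreasing, and $r(t)/t$ is non-increasing.
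The infimum is unchanged if we require $a,c>0$.

\begin{theorem}\label{thm:sum}
  For all positive integers $K$ and $N$,
  \[
    \left(1-\frac{2}{\sqrt K}\right)K\,r\!\left(\frac NK\right)
    \le R(K,N)\le
    K\,r\!\left(\frac NK\right).
  \]
\end{theorem}

The upper bound is the familiar one, and the content of the theorem is the lower bound.
Its error term depends on neither the loss function nor the horizon.
The order $K^{-1/2}$ cannot be improved
(see the remark at the end of Section \ref{sec:sum}).
Bounds of the form $a+cn$ are what time-independent potentials
and fixed learning rates produce \cite{CL06,KKW20}.
With one signal they can be suboptimal.
The theorem says that with many signals the best of them is optimal.

We will also see that, for all positive integers $n$ and all $t>0$,
\begin{equation}\label{eq:compare}
  R(1,n)\le r(n),
  \qquad
  r(t)\le\left(1+\frac tn\right)R(1,n).
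\end{equation}
So the equal-time guess $KR(1,N/K)$ is off by a factor of at most 2,
and it is asymptotically correct if $R(1,n)$ grows logarithmically.
In general it is not correct, as Theorem \ref{thm:binary} will show.

\subsection*{Optimal Markov-universal strategies}

Following \cite{V06}, an \emph{approximation structure} is a sequence of idempotent maps
$\phi_m:\mathbf X\to\mathbf X$, $m=1,2,\ldots$, such that $\phi_m$ takes $2^m$ values.
No relation between different $\phi_m$ is assumed.
Since Reality can confine her signals to $\phi_m(\mathbf X)$,
no strategy can guarantee regret below $R(2^m,N)$ against the rules $D\circ\phi_m$,
even if it knows $m$ and $N$.

We exclude the degenerate case $R(1,1)=0$,
in which one prediction is, to any accuracy, best for all observations.

\begin{theorem}\label{thm:universal}
  Suppose $R(1,1)>0$.
  For every approximation structure there is a strategy that guarantees
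  \[
    \sum_{n=1}^N\lambda(\gamma_n,y_n)
    -\sum_{n=1}^N\lambda\bigl(D(\phi_m(x_n)),y_n\bigr)
    \le\left(1+Cm2^{-m/2}\right)R(2^m,N)
  \]
  for all $m$, all $N\ge2^m$, and all prediction rules $D$.
  The constant $C$ depends only on $L/R(1,1)$.
\end{theorem}

The theorem holds whatever the growth rate of the regret.
The Weak Aggregating Algorithm \cite{KV05}, used in \cite{V06},
has an overhead of order $\sqrt N$, which can be far larger than $R(2^m,N)$.
We show instead that in every game the cost of merging experts
is controlled by the regret with one signal.
It is essential that the number of signals is large.
For one signal and the binary absolute loss,
the minimax regret is asymptotic to $\sqrt{N/(2\pi)}\approx0.399\sqrt N$ \cite{C65},
whereas the best multiple of $\sqrt N$ attainable for all $N$ at once
is about $0.653\sqrt N$ \cite{HLPR20}.

A strategy is called \emph{Markov-universal} in \cite{V06}
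if, for all $D$ and $m$, the left-hand side in Theorem \ref{thm:universal}
is guaranteed to be at most $2^{-m}N$ from some round $N_{D,m}$ on.
The problem posed there is to find an explicit $N_{D,m}$.
For a given strategy, let $N_m\le\infty$ be the least value that serves for all $D$.

\begin{corollary}\label{cor:time}
  Suppose $R(1,1)>0$ and $r$ is regularly varying at infinity with index less than $1$.
  For large $m$ let $t_m$ solve $r(t_m)=2^{-m}t_m$.
  Every strategy has $N_m\ge(1-o(1))2^mt_m$,
  and the strategy of Theorem \ref{thm:universal} has $N_m\sim2^mt_m$.
  In particular, for a constant $\kappa>0$ the optimal $N_m$ satisfies
  \[
    N_m\sim\kappa^2\,8^m\ \text{ if } r(t)\sim\kappa\sqrt t,
    \qquad
    N_m\sim(\kappa\ln2)\,m\,4^m\ \text{ if } r(t)\sim\kappa\ln t.
  \]
\end{corollary}

For example, the square loss $(\gamma-y)^2$ on $\Gamma=\mathbf Y=[0,1]$
has $R(1,n)\sim\frac14\ln n$ \cite{TW00}.
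By (\ref{eq:compare}), $r(t)\sim\frac14\ln t$,
and so the optimal $N_m$ is asymptotic to $\frac{\ln2}{4}m4^m$.

\subsection*{Linear losses in Banach spaces}

Let $\Gamma$ be a bounded closed convex subset of a Banach space.
Define $\Theta\in[0,\infty]$ as the infimum of $\sup F-\inf F$
over the bounded functions $F:\Gamma\to\bbbr$ that are strongly convex in the sense that
\begin{equation}\label{eq:strong}
  F(\gamma)+F(\gamma')-2F\!\left(\frac{\gamma+\gamma'}{2}\right)
  \ge\frac{\|\gamma-\gamma'\|^2}{4},
  \qquad\gamma,\gamma'\in\Gamma.
\end{equation}

\begin{theorem}\label{thm:linear}
  If $\mathbf Y$ is the unit ball of the dual space
  and $\lambda(\gamma,y)=\langle y,\gamma\rangle$,
  then $r(t)/\sqrt t\to\sqrt{2\Theta}$ as $t\to\infty$.
\end{theorem}

For $0<\Theta<\infty$ it follows that $R(K,N)\sim\sqrt{2\Theta KN}$
as $K$ and $N/K$ tend to infinity.
Thus the textbook bound for following the regularized leader,
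with the best regularizer, is exact including its constant.
For one signal, regularization was known to be optimal
up to logarithmic factors \cite{SST11}
and, for symmetric sets in $\bbbr^d$, up to a constant factor \cite{GSJ24}.
For the unit ball of $L^p[0,1]$, $1<p\le2$, we will find $2\Theta=1/(p-1)$,
so the optimal $N_m$ is asymptotic to $8^m/(p-1)$.

\subsection*{Binary observations}

For $\mathbf Y=\{0,1\}$ consider the generalized entropy and the size of its corners,
\[
  H(p):=\inf_{\gamma}\bigl((1-p)\lambda(\gamma,0)+p\lambda(\gamma,1)\bigr),
  \qquad
  J(p):=H'(p-)-H'(p+).
\]

\begin{theorem}\label{thm:binary}
  If $\mathbf Y=\{0,1\}$, then
  \[
    \lim_{t\to\infty}\frac{r(t)}{\sqrt t}
    =\kappa:=\frac12\sup_{0<p<1}J(p)\sqrt{p(1-p)}.
  \]
\end{theorem}

It is known that a corner of $H$ forces regret of order $\sqrt N$ \cite{AABR09};
for bounds in terms of the curvature of $H$ see \cite{U26}, Appendix E.
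Theorem \ref{thm:binary} says that the corners do not add up:
there may be infinitely many, but only the worst one counts.

For the absolute loss $|\gamma-y|$, $\gamma\in[0,1]$,
which is also the expected number of errors in randomized guessing,
$\kappa=1/2$.
The equal-time guess is therefore too small by a factor of $\sqrt{\pi/2}$,
and the optimal $N_m$ is asymptotic to $8^m/4$.
The estimate in \cite{V06} gives at best the order $16^m$ for this game.

\section{Proof of Theorem \ref{thm:sum}}\label{sec:sum}

We use three elementary facts.
The regret is the sum of the regrets on the separate signals.
If the rounds are split into blocks, the regret is at most the sum of the regrets on the blocks.
Finally, by convexity, the regret of a weighted average of finitely many strategies
is at most the same average of their regrets.

If $(a,c)$ is admissible, a separate copy of the corresponding strategy for each signal
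gives $\Reg_N\le Ka+cN$.
This proves the upper bound, and for $K=1$ the first inequality in (\ref{eq:compare}).

For the lower bound we turn strategies for many signals into a strategy for one.
Set $R(0,n):=0$ and $R(k,0):=0$.

\begin{lemma}\label{lem:monotone}
  The worst-case regret of any strategy is non-decreasing in the number of rounds.
  In particular, $R(k,n)$ is non-negative and non-decreasing in $n$.
\end{lemma}
\begin{proof}
  Clearly $\Reg_1\ge0=\Reg_0$.
  Consider a play of length $n\ge1$ and a rule $D$ whose loss is within $\epsilon$ of the infimum.
  Let Reality repeat the signal $x_n$, and let $\gamma$ be the response.
  Replacing $D(x_n)$ by $\gamma$ lowers the past loss of $D$ by at most $\epsilon$.
  Hence some observation $y$ that has followed this signal satisfies
  $\lambda(\gamma,y)\ge\lambda(D(x_n),y)-\epsilon$.
  If Reality reveals $y$, then $\Reg_{n+1}\ge\Reg_n-2\epsilon$.
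\end{proof}

By this lemma, restarting a nearly minimax one-signal strategy every $n$ rounds gives
$\Reg_j\le\lceil j/n\rceil(R(1,n)+\epsilon)$.
This proves the second inequality in (\ref{eq:compare}).
For $n=1$ it also gives
\begin{equation}\label{eq:linear-upper}
  r(t)\le tR(1,1).
\end{equation}

\begin{lemma}\label{lem:plant}
  For all $k,n\ge1$ and $\epsilon>0$ there is a one-signal strategy that guarantees
  \[
    \Reg_j\le R(k,n)-R(k-1,n-j)+\epsilon,\qquad j=0,\ldots,n.
  \]
\end{lemma}
\begin{proof}
  Take a strategy for $k$ signals that guarantees $\Reg_n\le R(k,n)+\epsilon$,
  and show it only the $k$th signal.
  For $k=1$ the claim follows from Lemma \ref{lem:monotone}.
  For $k>1$, after any $j$ rounds Reality could switch to the other $k-1$ signals
  and force on them a further regret arbitrarily close to $R(k-1,n-j)$, or larger.
  The two regrets add up, because they concern different signals.
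\end{proof}

Taking $j=1$ we get $R(k,n)\ge R(1,1)+R(k-1,n-1)$, and so
\begin{equation}\label{eq:linear-lower}
  R(K,N)\ge\min(K,N)\,R(1,1).
\end{equation}
For $N\le K$ the theorem follows from (\ref{eq:linear-upper}) and (\ref{eq:linear-lower}),
and for $K\le4$ its lower bound is trivial.
So let $N>K\ge5$, fix $\epsilon>0$, and put
\[
  S:=\left\lceil\frac{N}{\sqrt K}\right\rceil<N,
  \qquad
  t:=\frac{N-S}{K},
  \qquad
  \rho:=\frac{R(K,N)}{K}+\epsilon.
\]

\begin{lemma}\label{lem:cycle}
  We have $r(t)\le(1+t/S)\rho$.
\end{lemma}
\begin{proof}
  If $t\le1$, then $r(t)\le R(1,1)\le\rho$
  by (\ref{eq:linear-upper}) and (\ref{eq:linear-lower}).
  Let $t>1$, and define the non-decreasing function
  \[
    h(z):=\frac1K\sum_{k=1}^K R\bigl(k-1,\lfloor kt+z\rfloor\bigr),\qquad z\ge-t.
  \]
  Fix a strategy as in Lemma \ref{lem:plant} for each pair $(k,n)$.
  For $z\in[1,S+1)$ let $P_z$ be the average, over $k=1,\ldots,K$,
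  of the strategies for the pairs $(k,\lfloor kt+z\rfloor)$.
  Shifting the index of summation and using $\lfloor Kt+z\rfloor\le N$, we obtain
  \[
    \sum_{k=1}^K R\bigl(k,\lfloor kt+z\rfloor\bigr)
    =Kh(z-t)+R\bigl(K,\lfloor Kt+z\rfloor\bigr)
    \le Kh(z-t)+R(K,N).
  \]
  Hence, with $\alpha(z):=\rho+h(z-t)-h(z)$, the strategy $P_z$ guarantees
  \begin{equation}\label{eq:block}
    \Reg_j\le\alpha(z)+h(z)-h(z-j),\qquad j=0,\ldots,\lfloor z\rfloor.
  \end{equation}
  The case $j=0$ shows that $\alpha(z)\ge0$.

  We now extend $P_z$ to all rounds using a counter that runs down cyclically.
  Let $z_n$ be the element of $[1,S+1)$ congruent to $z-n+1$ modulo $S$.
  Start a new block on round $1$ and on every later round $n$ with $z_n\ge S$.
  A block that starts on round $n$ lasts $\lfloor z_n\rfloor$ rounds,
  and in it we use a fresh copy of $P_{z_n}$.
  Summing (\ref{eq:block}) over the blocks, we get for every $j$
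  \begin{equation}\label{eq:cyclic}
    \Reg_j\le\alpha(z)
    +\sum_{n=1}^j\Bigl(h(z_n)-h(z_n-1)+\alpha(z_n)\ind\{z_n\ge S\}\Bigr).
  \end{equation}

  Average these strategies over $z$ distributed uniformly on $[1,S+1)$.
  This is a finite average,
  as the strategy depends on $z$ only through $\lfloor kt+z\rfloor$, $k=0,\ldots,K$.
  Every $z_n$ is again uniform,
  so all terms of the sum in (\ref{eq:cyclic}) have the same mean $c\ge0$.
  If $a$ is the mean of $\alpha(z)$, the pair $(a,c)$ is therefore admissible.
  Integration gives
  \[
    Sa=S\rho+\int_{1-t}^{1}h-\int_{S+1-t}^{S+1}h,
    \qquad
    Sc=\rho-\int_0^1h+\int_{S-t}^{S+1-t}h.
  \]
  Since $h$ is non-decreasing and $t>1$,
  \[
    \int_{1-t}^1h\le t\int_0^1h,
    \qquad
    t\int_{S-t}^{S+1-t}h\le\int_{S+1-t}^{S+1}h.
  \]
  Thus $S(a+ct)\le(S+t)\rho$.
\end{proof}

To finish the proof, let $\epsilon\to0$.
We have $r(t)\ge(1-S/N)r(N/K)$ and $(1+t/S)^{-1}\ge1-N/(KS)$, so
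\[
  \frac{R(K,N)}{K}
  \ge\left(1-\frac SN-\frac{N}{KS}+\frac1K\right)r\!\left(\frac NK\right).
\]
Finally, $S/N\le K^{-1/2}+1/K$ and $N/(KS)\le K^{-1/2}$.

\begin{remark*}
  The absolute loss with binary observations and $N=4K$
  shows that the order of the error term is right.
  Tossing a fair coin until the numbers of ones and zeros differ by 2
  takes 4 rounds on average and gives expected regret 1.
  Hence $r(4)\ge1$.

  With $K$ signals, let $s_n\in\mathbb Z^K$ list these differences for all signals,
  so that $2\Reg_N=\|s_N\|_1-\sum_n(2\gamma_n-1)(2y_n-1)$.
  As in \cite{C65}, put $V_0(s):=\|s\|_1$ and
  $V_{n+1}(s):=\max_i\frac12(V_n(s+e_i)+V_n(s-e_i))$, where $e_i$ are the unit vectors.
  These functions are 1-Lipschitz in each coordinate, and the choice
  \[
    2\gamma_n-1:=\tfrac12\bigl(V_{N-n}(s_{n-1}+e_{x_n})-V_{N-n}(s_{n-1}-e_{x_n})\bigr)
  \]
  guarantees $2\Reg_N\le V_N(0)$.
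  Moreover, $V_N(0)=\E\|s_N\|_1$ for fair coin tosses and a suitable adaptive choice of signals.

  For this process $M_n:=\|s_n\|_2^2-n$ is a martingale.
  Its increment is at least 2 in absolute value at every second occurrence of each signal,
  hence at least $3K/2$ times.
  Burkholder's inequality \cite{B73},
  $u\,\mathbb P\{\sum_n(M_n-M_{n-1})^2>u^2\}\le3\,\E|M_N|$ for $u>0$,
  gives $\E|M_N|\ge\sqrt{6K}/3$.
  Every integer $s$ satisfies $|s|\le2+(s^2-4)/3$ and $|s|\le2+(s^2-4)/5$, so
  \[
    2R(K,4K)\le2K+\E\min\left(\frac{M_N}{3},\frac{M_N}{5}\right)=2K-\frac{\E|M_N|}{15}.
  \]
  Therefore $R(K,4K)\le\bigl(1-\frac{1}{40\sqrt K}\bigr)Kr(4)$.
\end{remark*}

\section{Proof of Theorem \ref{thm:universal}}\label{sec:universal}

The first lemma converts a regret bound into a potential.
It is an instance of Burkholder's method (cf.\ \cite{FRS18}),
and we will use it again in Section \ref{sec:linear}.

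\begin{lemma}\label{lem:potential}
  Let $\sigma$ be a sublinear function on a linear space $E$,
  and let $u:\mathbf Y\to E$ and $\ell:\mathbf Y\to\bbbr$.
  Suppose that some one-signal strategy guarantees, for all $n\ge0$,
  \[
    \sum_{j=1}^n\bigl(\lambda(\gamma_j,y_j)-\ell(y_j)\bigr)
    +\sigma\Bigl(\sum_{j=1}^nu(y_j)\Bigr)\le a+cn.
  \]
  Then there is a convex $U:E\to\bbbr$ with $\sigma\le U\le\sigma+a$
  such that for all $s\in E$ and $\epsilon>0$ some $\gamma\in\Gamma$ satisfies
  \begin{equation}\label{eq:step}
    \lambda(\gamma,y)-\ell(y)+U(s+u(y))\le U(s)+c+\epsilon
    \qquad\text{for all }y\in\mathbf Y.
  \end{equation}
\end{lemma}
\begin{proof}
  Let $U(s)$ be the infimum over strategies of
  \[
    \sup_{n\ge0}\ \sup_{y_1,\ldots,y_n}
    \biggl(\sum_{j=1}^n\bigl(\lambda(\gamma_j,y_j)-\ell(y_j)-c\bigr)
    +\sigma\Bigl(s+\sum_{j=1}^nu(y_j)\Bigr)\biggr).
  \]
  Taking $n=0$ gives $U\ge\sigma$, and the subadditivity of $\sigma$ gives $U\le\sigma+a$.
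  Averaging strategies shows that $U$ is convex.
  Let $\gamma$ be the first move of a strategy that is $\epsilon$-optimal for $s$.
  Its continuation after $y_1=y$ is a candidate in the definition of $U(s+u(y))$,
  which yields (\ref{eq:step}).
\end{proof}

In the next two lemmas $(a,c)$ is an admissible pair with $a,c>0$, and $b:=3a+L$.
We first show that small regret forces the loss function to be curved.

\begin{lemma}\label{lem:curved}
  For all $g,g'\in\Gamma$ there is $\gamma(g,g')\in\Gamma$ such that, for all $y$,
  \[
    \lambda(\gamma(g,g'),y)
    \le\frac{\lambda(g,y)+\lambda(g',y)}{2}
    -\frac{(\lambda(g,y)-\lambda(g',y))^2}{16b}+2c.
  \]
\end{lemma}
\begin{proof}
  Let $\ell(y)$ and $u(y)$ be the half-sum and the half-difference
  of $\lambda(g,y)$ and $\lambda(g',y)$; then $|u(y)|\le L$.
  The better of $g$ and $g'$ has cumulative loss $\sum_j\ell(y_j)-|\sum_ju(y_j)|$,
  so Lemma \ref{lem:potential} applies with $E=\bbbr$ and $\sigma(s)=|s|$.
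  Being convex and lying between $|s|$ and $|s|+a$, the function $U$ is 1-Lipschitz.
  For the same reason its slope is at least $1/2$ on $[2a,\infty)$
  and at most $-1/2$ on $(-\infty,-2a]$.

  Put $W(s):=\frac{1}{2b}\int_{s-b}^{s+b}U$.
  The derivative $W'(s)=(U(s+b)-U(s-b))/(2b)$ is negative at $-a$ and positive at $a$,
  so it vanishes at some $s_0\in[-a,a]$.
  For almost all $s$ with $|s|\le a+L=b-2a$ we have $W''(s)\ge1/(2b)$.
  Hence
  \[
    W(s_0+u(y))-W(s_0)\ge\frac{u(y)^2}{4b}\qquad\text{for all }y.
  \]
  For $s\in[s_0-b,s_0+b]$ choose $\gamma_s$ satisfying (\ref{eq:step}) with $\epsilon=c$.
  We can make $\gamma_s$ a step function of $s$,
  by using $\epsilon=c/2$ on a grid of mesh $c/4$.
  The average of $\gamma_s$ over this interval is the required prediction.
\end{proof}

Curvature lets us run the Aggregating Algorithm \cite{V01} with a small additive error per round.
(For the general connection between variance bounds and approximate mixability,
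see \cite{EGMRW15}.)

\begin{lemma}\label{lem:merge}
  Let $0<\delta\le1$.
  Suppose that countably many experts, with weights $q_i>0$ satisfying $\sum_iq_i\le1$,
  offer predictions in $\Gamma$ on each round.
  Predictor can guarantee that, for all $N$ and $i$,
  his loss over $N$ rounds exceeds that of expert $i$ by at most
  \[
    \frac{10b}{\delta}\ln\frac1{q_i}+2\delta cN.
  \]
\end{lemma}
\begin{proof}
  We may assume $\sum_iq_i=1$.
  On the rounds $n\le\ln(1/q_i)$ replace the prediction of expert $i$
  by a fixed element of $\Gamma$, the same for all $i$.
  This adds at most $2L\ln(1/q_i)\le(2b/\delta)\ln(1/q_i)$ to his loss,
  and leaves only finitely many distinct predictions on each round.

  Let $\eta:=\delta/(8b)$,
  and let $L_n^{(i)}$ be the loss of the modified expert $i$ over the first $n$ rounds.
  On round $n$ let $g$ and $g'$ be the predictions of two experts drawn independently
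  with probabilities proportional to $q_i\exp(-\eta L_{n-1}^{(i)})$.
  Predict
  \[
    \gamma_n:=(1-\delta)\,\E g+\delta\,\E\gamma(g,g').
  \]
  Write $\xi:=\lambda(g,y_n)$.
  By convexity and Lemma \ref{lem:curved},
  \[
    \lambda(\gamma_n,y_n)
    \le\E\xi-\eta\Var\xi+2\delta c
    \le-\frac1\eta\ln\E e^{-\eta\xi}+2\delta c,
  \]
  where the second step uses $\eta|\xi-\E\xi|\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$.
  Summed over $n\le N$, the logarithmic terms telescope to
  $-\frac1\eta\ln\sum_iq_i\exp(-\eta L_N^{(i)})$.
  For each $i$ this is at most $L_N^{(i)}+(8b/\delta)\ln(1/q_i)$.
\end{proof}

We also need to know that the regret is unbounded.
The argument is a standard Bayesian one (cf.\ \cite{V01}).

\begin{lemma}\label{lem:unbounded}
  If $R(1,1)>0$, then $R(1,N)\to\infty$.
\end{lemma}
\begin{proof}
  For finitely supported probability measures $P$ on $\mathbf Y$
  consider the concave function $P\mapsto\inf_\gamma\int\lambda(\gamma,y)P(\dd y)$.
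  If it is affine, the regret is the sum of the one-round regrets, and $R(1,N)=NR(1,1)$.
  Otherwise its restriction $H(p)$ to some segment $(1-p)P_0+pP_1$, $p\in[0,1]$, is not affine.
  Since $H$ is concave and Lipschitz,
  \begin{equation}\label{eq:mixture}
    H(p)=A(p)-\frac12\int|p-v|\,\mu(\dd v),
  \end{equation}
  where $A$ is affine and $\mu=-H''$ is a finite measure on $(0,1)$, here non-zero.

  Draw $\theta$ uniformly from $[0,1]$, then independent bits $\beta_n$ with mean $\theta$,
  and then $y_n$ from $P_{\beta_n}$.
  The posterior mean $\theta_n:=\E(\theta\mid\beta_1,\ldots,\beta_n)$
  is uniform on $\{\frac1{n+2},\ldots,\frac{n+1}{n+2}\}$.
  Predictor's expected loss on round $n+1$ is at least $\E H(\theta_n)$,
  and the expected loss of the best constant prediction is at most $N\,\E H(\theta)$.
  Therefore
  \[
    R(1,N)\ge\frac12\int\sum_{n=0}^{N-1}\E\bigl(|\theta-v|-|\theta_n-v|\bigr)\,\mu(\dd v).
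  \]
  The terms of the sum are non-negative by Jensen's inequality.
  By direct calculation the $n$th term is $v(1-v)/(n+1)$ when $(n+2)v$ is an integer,
  and is within $O(n^{-2})$ of this otherwise.
  So the series diverges for every $v\in(0,1)$.
\end{proof}

We can now construct the strategy. Let
\[
  \Delta(N):=\inf\left(\frac{10(3a+L)}{\delta}+2\delta cN\right),
\]
the infimum being over admissible pairs with $a,c>0$ and over $\delta\in(0,1]$.
This function is non-decreasing and at least $10L$.
It tends to infinity by Lemma \ref{lem:unbounded}:
if the bracket is at most $B$, then $a\le B$ and $\delta\ge10L/B$,
whence $R(1,N)\le a+cN\le B+B^2/(20L)$.

For $K=2^m\le N$ we have $Kr(N/K)\le5R(K,N)$.
This follows from Theorem \ref{thm:sum} if $K\ge8$,
and from (\ref{eq:compare}) with $n=N$ if $K\le4$.
Taking $\delta=K^{-1/2}$ and using (\ref{eq:linear-lower}), we obtain
\begin{equation}\label{eq:Delta}
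  \Delta(N)\le\frac{30Kr(N/K)+10LK}{\sqrt K}\le C_1 2^{-m/2}R(2^m,N),
\end{equation}
where $C_1:=150+10L/R(1,1)$.

For $k\in\mathbb Z$ let the $k$th \emph{epoch} be
$I_k:=\{n\ge1\mid2^{k-1}\le\Delta(n)<2^k\}$.
The non-empty epochs partition the rounds into finite intervals.
For $m,j\ge1$ and $k\in\mathbb Z$ define an expert $(m,k,j)$ as follows.
Take the largest $n\in I_k$ with $R(2^m,n)<j2^k$;
if there is none, the expert is arbitrary.
Otherwise he uses the signals $\phi_m(x_1),\phi_m(x_2),\ldots$
and follows, from round 1, a strategy whose regret after $n$ rounds is at most $j2^k$.
By Lemma \ref{lem:monotone} this bound also holds at all earlier times.

At the start of each non-empty epoch $I_l$,
Predictor restarts the algorithm of Lemma \ref{lem:merge}, but not the experts.
He chooses its parameters so that $10b/\delta+2\delta c\max I_l<2^l$,
and gives the experts $(m,k,j)$ with $k\ge l$ the weights
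\[
  q:=\frac{2^{l-k-1}\,2^{-m}}{j(j+1)},
\]
which sum to 1.
On any initial part of $I_l$ he then loses at most
\[
  2^l\ln\frac1q\le2^l\bigl(k-l+1+m+2\ln(j+1)\bigr)
\]
more than the expert $(m,k,j)$.
The sum of these bounds over $l\le k$ is $2^k(4+2m+4\ln(j+1))$.

Given $m$ and $N\ge2^m$, write $R:=R(2^m,N)$,
let $k$ be such that $N\in I_k$, and put $j:=\lfloor R/2^k\rfloor+1$.
Then $R<j2^k\le R+2^k$.
The inequality $\ln x\le x-1$ applied to $x=2^{-m}(j+1)$
gives $\ln(j+1)\le m+2^{-m}R/2^k$.
Hence Predictor's regret against the rules $D\circ\phi_m$ after $N$ rounds is at most
\[
  R+2^k(5+6m)+4\cdot2^{-m}R.
\]
Since $2^k\le2\Delta(N)$, the theorem follows from (\ref{eq:Delta}), with $C=22C_1+4$.

To deduce Corollary \ref{cor:time}, let $\nu<1$ be the index of $r$ and fix $\epsilon\in(0,1)$.
The function $r(t)/t$ is positive, continuous, and non-increasing, and it tends to 0.
So $t_m\to\infty$, and the value of $r(t)/t$ at $(1\pm\epsilon)t_m$
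is asymptotic to $(1\pm\epsilon)^{\nu-1}2^{-m}$.
For large $m$, Theorem \ref{thm:sum} therefore gives $R(2^m,N)>2^{-m}N$
at $N=\lfloor(1-\epsilon)2^mt_m\rfloor$.
It also shows that the bound of Theorem \ref{thm:universal} is below $2^{-m}N$
for all $N\ge(1+\epsilon)2^mt_m$.

\begin{remark*}
  For randomized strategies, \cite{V06} asks for a bound on the realized losses
  that holds with probability $1-2^{-m}$.
  By Hoeffding's inequality and the union bound,
  with this probability sampling changes the difference of cumulative losses
  by $O(\sqrt{N(m+\ln N)})$ for all $N$.
  This is $o(2^{-m}N)$ when $N$ is of order $8^m$ or larger,
  so the asymptotics $N_m\sim\kappa^28^m$ holds for that definition too.
\end{remark*}

\section{Proof of Theorem \ref{thm:linear}}\label{sec:linear}

The upper bound is standard, and we recall the argument.
Let $F$ be bounded and satisfy (\ref{eq:strong}).
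Passing to its lower semicontinuous envelope, we may assume it is lower semicontinuous.
For $\eta>0$ put $G_n:=F+\eta\sum_{j\le n}\langle y_j,\cdot\rangle$.
By (\ref{eq:strong}), minimizing sequences for $G_{n-1}$ are Cauchy,
and the minimizer $\gamma_n$ satisfies
$G_{n-1}(\gamma)\ge G_{n-1}(\gamma_n)+\frac12\|\gamma-\gamma_n\|^2$.
Hence
\[
  \min G_n\ge\min G_{n-1}+\eta\langle y_n,\gamma_n\rangle-\eta^2/2.
\]
Summing over $n$ shows that $\bigl((\sup F-\inf F)/\eta,\,\eta/2\bigr)$ is admissible.
Optimizing over $\eta$ and $F$ gives $r(t)\le\sqrt{2\Theta t}$.

For the lower bound we build a regularizer from a strategy,
in the spirit of Pisier's renorming theorem \cite{P75} and of \cite{SST11}.
Because the strategy's bound is affine in time, no constant is lost.
Let $(a,c)$ be admissible, with $c>0$.
Apply Lemma \ref{lem:potential} to the dual space,
with $u(y):=-y$, $\ell:=0$, and $\sigma(s):=\sup_{\gamma\in\Gamma}\langle s,\gamma\rangle$.
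Adding the inequalities (\ref{eq:step}) for $y$ and $-y$ and letting $\epsilon\to0$, we get
\[
  U(s+y)+U(s-y)-2U(s)\le2c,\qquad\|y\|\le1.
\]
For an arbitrary functional $w\ne0$ put $k:=\lceil\|w\|\rceil$ and $y:=w/k$.
Summing the last inequality at the points $s+jy$, $|j|<k$, with the weights $k-|j|$ gives
\begin{equation}\label{eq:smooth}
  U(s+w)+U(s-w)-2U(s)\le2ck^2\le2c(\|w\|+1)^2.
\end{equation}

Define $F(\gamma):=2c\sup_s(\langle s,\gamma\rangle-U(s))$ for $\gamma\in\Gamma$.
Since $U\ge\sigma$ and $U(0)\le a$, the values of $F$ lie in $[-2ac,0]$.
Let $d:=\|\gamma-\gamma'\|>0$,
and choose $w$ with $\|w\|=d/(4c)$ and $\langle w,\gamma-\gamma'\rangle=d^2/(4c)$.
Use $s+w$ in the supremum for $F(\gamma)$ and $s-w$ in that for $F(\gamma')$,
apply (\ref{eq:smooth}), and take the supremum over $s$.
The result is
\begin{equation}\label{eq:almost}
  F(\gamma)+F(\gamma')-2F\!\left(\frac{\gamma+\gamma'}2\right)
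  \ge\frac{d^2}{2}-\left(\frac d2+2c\right)^2.
\end{equation}

Let $0<\Theta'<\Theta$, and suppose that there are admissible pairs
with $2ac\le\Theta'$ and $c>0$ arbitrarily small.
The corresponding functions $F$ lie in the compact space $[-\Theta',0]^\Gamma$.
By (\ref{eq:almost}), any cluster point as $c\to0$ satisfies (\ref{eq:strong}),
which contradicts the definition of $\Theta$.
So there is $c_0>0$ such that every admissible pair with $c>0$
has $2ac>\Theta'$ or $c\ge c_0$.
Hence $r(t)\ge\min(\sqrt{2\Theta't},\,c_0t)$, and the theorem follows.

\begin{remark*}
  On the unit ball of $L^p[0,1]$, $1<p\le2$,
  the function $\|\cdot\|^2/(2(p-1))$ satisfies (\ref{eq:strong}) \cite{BCL94}.
  Conversely, let $F$ satisfy (\ref{eq:strong}).
  Start from the constant $f_0:=\epsilon$ and put $f_n:=f_{n-1}(1\pm\epsilon\omega_n)$,
  where $\omega_n$ are the Rademacher functions.
  One of the two signs gives $F(f_n)\ge F(f_{n-1})+\frac12\epsilon^2\|f_{n-1}\|^2$,
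  and both give $\|f_n\|^2=(1+(p-1)\epsilon^2+o(\epsilon^2))\|f_{n-1}\|^2$.
  Continuing while $f_n$ stays in the ball and letting $\epsilon\to0$,
  we find $\Theta=1/(2(p-1))$.
\end{remark*}

\section{Proof of Theorem \ref{thm:binary}}\label{sec:binary}

The best constant prediction for $y_1,\ldots,y_n$ has loss $nH(\bar y_n)$,
where $\bar y_n$ is the frequency of ones.

For the lower bound, fix $p\in(0,1)$ and $w>0$.
Let the $y_n$ be independent with mean $p$, put $Z_n:=\sum_{i\le n}(y_i-p)$,
and let $\tau$ be the first $n$ with $|Z_n|\ge w$.
By Wald's identities, $\E Z_\tau=0$ and $p(1-p)\E\tau\le(w+1)^2$,
and Predictor's expected loss up to time $\tau$ is at least $H(p)\E\tau$.
By concavity, $nH(\bar y_n)\le nH(p)+\beta Z_n-\frac12J(p)|Z_n|$,
where $\beta$ is the mean of the two one-sided derivatives of $H$ at $p$.
So every admissible pair satisfies $a+c\,\E\tau\ge\E\,\Reg_\tau\ge\frac12J(p)w$.
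Hence
\[
  r(t)\ge\tfrac12J(p)\left(\sqrt{p(1-p)t}-1\right).
\]

For the upper bound we estimate $R(K,N)$ and use Theorem \ref{thm:sum}.
Separation of convex sets in the plane gives, for all real $V_0$ and $V_1$,
\[
  \inf_\gamma\max_{y}\bigl(\lambda(\gamma,y)+V_y\bigr)
  =\max_{p}\bigl(H(p)+(1-p)V_0+pV_1\bigr).
\]
By backward induction (as in \cite{AABR09}),
$R(K,N)$ is therefore the expectation of $\sum_nH(p_n)$ minus the loss of the best rule,
for some process in which $x_n$ and $p_n$ are functions of the past
and $y_n=1$ with conditional probability $p_n$.

Fix a signal and renumber the rounds on which it occurs as $1,\ldots,\tau$.
Let $\mathcal F_n$ be generated by the play before the $(n+1)$th of these observations,
or by the whole play if $\tau\le n$.
Then $\tau$ is a bounded stopping time,
and $Z_n:=\sum_{i\le n\wedge\tau}(y_i-p_i)$ is a martingale.
Put $t:=1+\E\tau$ and fix $\epsilon>0$.
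We will show that the contribution of this signal satisfies
\begin{equation}\label{eq:goal}
  \E\Bigl(\sum_{n\le\tau}H(p_n)-\tau H(\bar y_\tau)\Bigr)
  \le(\kappa+\epsilon)\sqrt t+O(t^{1/3}),
\end{equation}
where implied constants depend only on $H$ and $\epsilon$.
This is enough.
Indeed, by Jensen's inequality $R(K,N)/K$ obeys the same bound with $t=1+N/K$,
and letting $K\to\infty$ in Theorem \ref{thm:sum} transfers the bound to $r$.

We use the representation (\ref{eq:mixture}) of $H$ (cf.\ \cite{S89}),
in which $\mu(\{v\})=J(v)$.
Its affine part contributes nothing to (\ref{eq:goal}), since $\E Z_\tau=0$.
So the left-hand side of (\ref{eq:goal}) equals $\frac12\int\E Q(v)\,\mu(\dd v)$, where
\[
  Q(v):=\Bigl|\sum_{n\le\tau}(y_n-v)\Bigr|-\sum_{n\le\tau}|p_n-v|.
\]
Let $v_1,\ldots,v_k$ be the atoms of $\mu$ of mass at least $\epsilon$,
and let $\mu'$ be $\mu$ with these atoms removed.
The next two lemmas together give (\ref{eq:goal}).

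\begin{lemma}
  We have $\frac12\int\E Q(v)\,\mu'(\dd v)\le\epsilon\sqrt t+O(1)$.
\end{lemma}
\begin{proof}
  Let $f_n(s):=(s^2+n)/(2\sqrt n)$ for $|s|<\sqrt n$, and $f_n(s):=|s|$ otherwise.
  Then $f_n(s)\ge|s|$, and for $n\ge1$ we have $|f_n'|\le1$, $f_n''\le n^{-1/2}$,
  and $f_n-f_{n-1}\le\frac12n^{-1/2}$.
  With $s_n:=\sum_{i\le n}(y_i-v)$ this gives
  \[
    f_n(s_n)-f_{n-1}(s_{n-1})
    \le f_n'(s_{n-1})(y_n-v)+n^{-1/2}\,\ind\{|s_n|\le2\sqrt n\};
  \]
  if $|s_n|>2\sqrt n$, both functions coincide with the same linear function
  between $s_{n-1}$ and $s_n$.
  The first term on the right has conditional mean at most $|p_n-v|$.
  Hence
  \[
    \E Q(v)\le\E\sum_{n\le\tau}n^{-1/2}\,\ind\{|\bar y_n-v|\le2n^{-1/2}\}.
  \]
  All atoms of $\mu'$ have mass below $\epsilon$,
  so by compactness all sufficiently short intervals have $\mu'$-measure below $\epsilon$.
  Integrating over $v$ therefore gives at most
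  $2\epsilon\,\E\sqrt\tau+O(1)\le2\epsilon\sqrt t+O(1)$.
\end{proof}

It remains to show that Reality can profit from only one large atom at a time.

\begin{lemma}
  We have $\frac12\sum_{j=1}^kJ(v_j)\,\E Q(v_j)\le\kappa\sqrt t+O(t^{1/3})$.
\end{lemma}
\begin{proof}
  Put $w:=t^{2/3}$.
  Let $\tau_j$ be the first $n\le\tau$ with $\sum_{i\le n}|p_i-v_j|>w$,
  and let $\tau_j:=\tau$ if there is no such $n$.
  We can write
  \[
    Q(v_j)=\max\left(Z_\tau-B^+_\tau,\,-Z_\tau-B^-_\tau\right),
    \qquad
    B_n^\pm:=\sum_{i\le n}\bigl(|p_i-v_j|\mp(p_i-v_j)\bigr),
  \]
  where both $B^\pm_n$ are non-negative and non-decreasing in $n$.
  If the threshold $w$ is crossed, then $B^+_{\tau_j}+B^-_{\tau_j}>2w$.
  So there is an $\mathcal F_{\tau_j}$-measurable sign $\zeta$
  with $B^{-\zeta}_{\tau_j}>w$, and
  \[
    Q(v_j)\le\max(\zeta Z_\tau,\,-\zeta Z_\tau-w)\le\zeta Z_\tau+Z_\tau^2/w.
  \]
  If it is not crossed, then $\tau_j=\tau$,
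  and the same bound holds with $\zeta$ the sign of $Z_\tau$.
  By optional stopping and $\E Z_\tau^2\le t$,
  \begin{equation}\label{eq:atom}
    \E Q(v_j)\le\E|Z_{\tau_j}|+t^{1/3}.
  \end{equation}

  Let $d$ be the least distance between two of the $v_j$ ($d:=1$ if $k\le1$),
  and let $n_0:=\lfloor2w/d\rfloor+1$.
  The events $A_j:=\{\tau_j>n_0\}$ are disjoint,
  because $|p_i-v_j|+|p_i-v_{j'}|\ge d$ for $j\ne j'$.
  Write $Z_{\tau_j}=Z_{\tau_j\wedge n_0}+Z^{(j)}$.
  The first summand has expected absolute value at most $\sqrt{n_0}=O(t^{1/3})$.
  The second vanishes outside $A_j$.
  Since $p(1-p)\le v(1-v)+|p-v|$, it satisfies
  \[
    \E\bigl(Z^{(j)}\bigr)^2=\E\sum_{n_0<n\le\tau_j}p_n(1-p_n)
    \le v_j(1-v_j)\,\E(\tau\ind_{A_j})+w+1.
  \]
  Using the disjointness of the $A_j$ in both steps, we obtain
  \[
    \E\sum_j\frac{J(v_j)}{2}\bigl|Z^{(j)}\bigr|
    \le\Bigl(\sum_j\frac{J(v_j)^2}{4}\,\E\bigl(Z^{(j)}\bigr)^2\Bigr)^{1/2}
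    \le\bigl(\kappa^2t+O(w)\bigr)^{1/2}.
  \]
  Combining these estimates with (\ref{eq:atom}) proves the lemma.
\end{proof}

\section{Conclusion}

We have reduced the minimax problem for Markov strategies on many signals
to the computation of one function, $r$.
It would be interesting to find its asymptotics for further games,
such as guessing one of three or more symbols.
The error term in Theorem \ref{thm:sum} has the right order,
but we do not know the best error term in Theorem \ref{thm:universal}.

Our bounds are uniform in the prediction rule.
The theorems of \cite{V06} also cover games in which $R(1,N)$ grows linearly.
There $N_{D,m}$ must depend on $D$, and the optimal dependence remains to be found.

\end{document}
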